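# On the Asymptotic Gain of the Gradient Flow for Linear Neural Networks: A Sharp Width Threshold for Disturbance Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant error in the gradient leaves a proportional error in the solution of an ordinary linear regression. We determine what it does to a linear neural network of any depth $N\ge2$ and hidden width $k$, trained on an $n\times m$ target. If $k\ge n+m$, almost every bias, of any size, is rejected exactly from almost every initialization. Rejection survives small additional time-varying disturbances and holds for every nonnegative $C^2$ semialgebraic cost. If $k=n+m-1$, the error is at most $\delta^{N/(2N-1)}$ for a generic bias of size $\delta$, and the exponent is optimal. If $k\le n+m-2$, arbitrarily small biases can leave an error as large as the target. Solutions are typically unbounded, and the analysis rests on a general theorem about such solutions. For any loss in the same class and a generic bias, every solution eventually follows one branch of critical points of the tilted loss with weight decay $1/t$, and almost every solution follows a branch of local minimizers.

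## I. Introduction

Overparameterization can accelerate training [1], and it is natural to ask whether this is paid for with a loss of robustness. Input-to-state stability (ISS) makes the question precise by treating the error in the gradient as an input. Gradient flows of proper, gradient-dominated losses satisfy ISS-type estimates [2], [3], but the loss of a neural network has neither property.

De Oliveira, Siami and Sontag [4] posed the question for linear networks with a single hidden layer. For one input and one output they found invariant regions on which an ISS estimate holds under small disturbances. They left the general case open, and suggested a trade-off between overparameterization and robustness.

The undisturbed flow is much better understood. Its solutions converge at every depth, and with one hidden layer almost all of them avoid the spurious equilibria [5], [6]. Widths of about $n+m$ already play a role in [1], where a generic imbalance between the layers certifies an exponential rate. These results rely on conservation of the imbalance, which a persistent disturbance destroys.

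General robustness theory does not apply either. Angeli and Praly [7] show that almost global stability is robust when the equilibria are isolated and the undesired ones are exponentially unstable. Bolte, Le, Moulines and Pauwels [8] bound the effect of a bias on semialgebraic losses, under hypotheses that imply coercivity. Linear networks have unbounded families of equilibria, and deep ones have non-strict saddles [9]. A generic linear tilt makes finite critical points nondegenerate [10], [11], but here it also sends solutions to infinity.

In this work we determine the response to a generic bias for all dimensions, depths and widths. Let $\gamma(\delta)$ be the largest asymptotic error caused by constant biases of norm at most $\delta$, ignoring null sets of biases and initial conditions. For an $n\times m$ target $\bar Y\neq0$ we prove the following.

| Hidden width | Asymptotic gain |
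|---|---|
| $k\ge n+m$ | $\gamma(\delta)=0$ for all $\delta$ (Theorem 2) |
| $k=n+m-1$ | $\gamma(\delta)\le\delta^{N/(2N-1)}$ and $\gamma\not\equiv0$; the order is exact as $\delta\to0$ if $n+m\ge3$ (Theorem 3) |
| $k\le n+m-2$ | $\gamma(\delta)\ge\Vert\bar Y\Vert_2$ for all $\delta>0$ (Theorem 4) |

Without overparameterization, $\gamma(\delta)=\delta$. The trade-off suggested in [4] is therefore real below the threshold and reversed above it. A wide network integrates the bias in its weights and cancels it, as a controller with an internal model does [12]. We also show that adding a generic ramp to the gradient makes a wide network reject every bounded disturbance.

The main tool is Theorem 1, which assumes neither convexity nor coercivity. The correspondence between training time and regularization on which it is built is familiar for convex problems [13], [14]. Its conclusion is an analogue of [7] for equilibria at infinity.

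## II. Motivation and Formulation

### A. Preliminary Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|_2$ for the spectral norm. The $j$-th largest singular value is $\varsigma_j$, taken to be zero beyond the rank. The notation $A\asymp A'$ means that $A/A'$ lies between two positive constants.

We use the following facts about semialgebraic sets and maps [15]. Images are semialgebraic and have no larger dimension. A semialgebraic null set lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $s>0$ has a convergent Puiseux expansion at $0$; in particular, if $\phi$ is bounded, then $s\,d\phi/ds\to0$.

We also use Rellich's theorem [16]: a real symmetric matrix depending analytically on one parameter has analytic eigenvalues and an analytic orthonormal eigenbasis.

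### B. The Gradient Flow Dynamics

Let $\mathcal L:\mathbb R^d\to[0,\infty)$ be $C^2$ and semialgebraic, and consider
$$\dot Z=-\nabla\mathcal L(Z)+U(t),\tag{1}$$
with $U$ measurable and locally bounded. Along solutions,
$$\dot{\mathcal L}\le-\tfrac12|\nabla\mathcal L|^2+\tfrac12|U|^2 .$$
Integrating and applying the Cauchy–Schwarz inequality shows that solutions exist for all $t\ge0$. It also shows that, if $|U|=O(t^\alpha)$ with $\alpha\ge0$, then
$$\mathcal L(Z(t))=O(t^{1+2\alpha}),\qquad |Z(t)|=O(t^{1+\alpha}).\tag{2}$$
The map $Z(0)\mapsto Z(t)$ is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null.

For a linear network, $Z=(W_1,\dots,W_N)$ with $W_1\in\mathbb R^{k\times m}$, $W_N\in\mathbb R^{n\times k}$ and all other layers in $\mathbb R^{k\times k}$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and let
$$W=\mathbf W(Z)=W_{N:1},\qquad \mathcal L(Z)=f(W).$$
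The cost $f$ is nonnegative, $C^2$ and semialgebraic. The *factorization cost* is $f=\frac12|E|^2$, where $E=\bar Y-W$. With $N=2$, $P=W_2$ and $Q=W_1^\top$, it gives the system of [4]. For this cost and constant disturbances $U\equiv B$, define
$$\gamma(\delta)=\operatorname*{ess\,sup}_{(B,Z(0)):\ |B|\le\delta}\ \limsup_{t\to\infty}|E(t)| .$$

### C. A Rescaled Loss as a Candidate Lyapunov Function

Fix a rational $\alpha\ge0$. We study disturbances close to $t^\alpha B$, so a constant bias corresponds to $\alpha=0$. Put $s=1/t$, $\tau=\log t$, $x=Z/t^{1+\alpha}$ and
$$h(s,x)=s^{1+2\alpha}\mathcal L(s^{-1-\alpha}x)+\tfrac{1+\alpha}2|x|^2 .$$
Then
$$\nabla_xh=t^{-\alpha}\nabla\mathcal L(Z)+(1+\alpha)x,\qquad \nabla_x^2h=t\nabla^2\mathcal L(Z)+(1+\alpha)I.\tag{3}$$
With primes denoting $\tau$-derivatives, (1) becomes $x'=-\nabla_xh+t^{-\alpha}U$. By (2), $h$ is bounded along each solution for $t\ge1$. A standard curve selection argument shows that its explicit dependence on time is negligible.

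**Lemma 1.** *For all $R,\kappa>0$ there is $s_0>0$ such that $|s\,\partial_sh|\le\kappa(1+|\nabla_xh|)$ whenever $0<s<s_0$ and $h(s,x)\le R$.*

*Proof.* Otherwise there is a semialgebraic curve $x(s)$, defined for small $s>0$, on which $h\le R$ and the inequality fails. Both $x(s)$ and $h(s,x(s))$ are bounded. Hence
$$s\,\partial_sh=s\frac{d}{ds}h(s,x(s))-\Big\langle\nabla_xh,\,s\frac{dx}{ds}\Big\rangle=o(1)(1+|\nabla_xh|),$$
a contradiction. ∎

## III. The Behavior of Solutions at Infinity

In this section $\mathcal L$ need not come from a network.

### A. The Critical Branches

**Lemma 2.** *For almost every $B\in\mathbb R^d$ there are an integer $\nu\ge1$ and finitely many functions $g_a(\sigma,b)$, analytic near $(0,B)$, with the following properties. Write $X_a=\nabla_bg_a$ and $K_a=\nabla_b^2g_a$.*

1. *For small $\sigma=s^{1/\nu}>0$ and $b$ near $B$, the solutions $x\in\mathbb R^d$ of $\nabla_xh(s,x)=b$ are exactly the distinct points $X_a(\sigma,b)$. At these points, $g_a=\langle b,X_a\rangle-h$ and $\nabla_x^2h=K_a^{-1}$.*
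2. *Each difference $g_a-g_c$ with $a\ne c$, and each minor of $K_a$ that is not identically zero, is a power of $\sigma$ times an analytic function that does not vanish at $(0,B)$.*

*Proof.* The set $\Gamma=\{(s,b,x):s>0,\ \nabla_xh=b\}$ is semialgebraic of dimension $d+1$. It projects onto all $(s,b)$, since $h-\langle b,x\rangle$ is coercive in $x$. Thus each of the functions $T=x_1,\dots,x_d,h$ satisfies on $\Gamma$ a squarefree polynomial equation in $(s,b,T)$ of positive degree in $T$.

By Sard's theorem, some nonzero polynomial in $(s,b)$ vanishes on the critical values of the projection. Multiply it by the leading coefficients and discriminants of these equations, and write the product as $s^j\Lambda(s,b)$ with $\Lambda(0,\cdot)\not\equiv0$.

Suppose $\Lambda(0,B)\ne0$. Over the product of a small interval $(0,s_0)$ and a small ball about $B$, the projection of $\Gamma$ is a proper local diffeomorphism, hence a finite trivial covering. Call its sheets $X_a$.

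For small complex $s\neq0$ and complex $b$ near $B$, the roots of our equations are simple and bounded by a power of $1/|s|$. After a substitution $s=\sigma^\nu$ they are single-valued, with at most a pole along $\sigma=0$. The same is therefore true of $X_a$ and $h(s,X_a)$.

To exclude poles, fix a real $b$. The curve $Z=t^{1+\alpha}X_a$ satisfies $\nabla\mathcal L(Z)=t^\alpha b-(1+\alpha)Z/t$. If its leading term were $Z_*t^\beta$ with $\beta>1+\alpha$, then
$$\frac{d\mathcal L}{dt}\sim-(1+\alpha)\beta|Z_*|^2t^{2\beta-2},$$
contradicting $\mathcal L\ge0$. So $X_a$ is bounded. Then $d\mathcal L/dt=O(t^{2\alpha})$, so $h(s,X_a)$ is bounded too. Both are thus analytic at $\sigma=0$.

Define $g_a=\langle b,X_a\rangle-h(s,X_a)$. Differentiation gives 1). Each of the finitely many functions in 2) has the form $\sigma^j\phi(\sigma,b)$ with $\phi(0,\cdot)\not\equiv0$. Hence 2) holds at almost every point of the ball, and a countable cover completes the proof. ∎

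We call such a $B$ *regular*, and each $X_a$ a *branch*. The signature of $K_a$ is constant for $\sigma>0$. A branch is *stable* if $K_a\succ0$. For $\alpha=0$, the stable branches describe exactly the local minimizers $Z=tX_a$ of
$$\mathcal L(Z)-\langle b,Z\rangle+\frac{|Z|^2}{2t}.\tag{4}$$

For the rest of this section fix a regular $B$. Use $\xi=b-B$ as the variable on the branches, and set $\tilde h=h-\langle B,x\rangle$. The dynamics becomes
$$x'=-\xi+w,\qquad \xi=\nabla_x\tilde h,\qquad w=t^{-\alpha}U-B.\tag{5}$$
The *level* of a branch is $\ell_a(\sigma)=\tilde h(s,X_a(\sigma,0))=-g_a(\sigma,0)$. Put $\Delta_{ac}=|\ell_a-\ell_c|$. By Lemma 2, the levels are distinct and keep their order for small $\sigma>0$. Moreover, $\Delta_{ac}\asymp\sigma^{r_{ac}}$ for some integer $r_{ac}\ge0$ when $a\ne c$, and
$$|X_a-X_c|+|K_a-K_c|\le C\Delta_{ac}.\tag{6}$$
In this section $C$ denotes constants depending only on $\mathcal L$, $\alpha$ and $B$. We often omit the argument $\sigma$.

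### B. Linearization Around the Branches

The eigenvalues of $\nabla_x^2h$ can diverge at several different rates, and distinct branches can merge as $\sigma\to0$. We need coordinates that separate these rates and that nearly agree on nearby branches.

**Lemma 3.** *For each branch there are an orthonormal basis $e_1,\dots,e_d$, integers $0\le r_1\le\dots\le r_d$, nonzero reals $\mu_l$, and an analytic change of variables $\xi=\Xi(\sigma,\zeta)$ near the origin, such that $\Xi(\sigma,0)=0$ and $F=X(\sigma,\Xi)$ satisfies*
$$\partial_{\zeta_l}F=\mu_l\sigma^{r_l}\phi_l(\sigma,\zeta),\qquad \phi_l(0,0)=\partial_{\zeta_l}\Xi(0,0)=e_l,\tag{7}$$
*with $\phi_l$ analytic. The branch is stable if and only if all $\mu_l>0$. The choices can be made so that, for any two branches,*
$$|F_a(\zeta)-F_c(\zeta)|\le C\Delta_{ac}.\tag{8}$$

*Proof.* By Rellich's theorem, $K(\sigma,0)$ has analytic eigenvectors, with eigenvalues $\mu_l\sigma^{r_l}(1+O(\sigma))$. Order the pairs $(r_l,\mu_l)$ lexicographically. Let $\mathcal E_{r,\mu}$ be the span of the limiting eigenvectors belonging to the pair $(r,\mu)$. Equivalently, it is the set of limits of vectors $y(\sigma)$ with
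$$(\sigma^{-r}K(\sigma,0)-\mu I)\,y(\sigma)\to0.\tag{9}$$
Form $e_1,\dots,e_d$ from ordered orthonormal bases of these spaces. If the same space occurs for several branches, use the same basis for it. Components below refer to the basis $e_l$.

By the Cauchy–Binet formula and Lemma 2, every $l\times l$ minor of $K(\sigma,\xi)$ is divisible by $\sigma^{r_1+\dots+r_l}$. The quotient has the same value at the origin as it has for $\operatorname{diag}(\mu_j\sigma^{r_j})$.

Let $S_l$ be the Schur complement of the leading $(l-1)\times(l-1)$ block of $K$. Its entries are $l\times l$ minors divided by the determinant of that block. Therefore $\sigma^{-r_l}S_l$ is analytic, and at the origin it is diagonal with first entry $\mu_l$.

We construct $\zeta_1,\dots,\zeta_d$ in order. Suppose that $(\zeta_{<l},\xi_{\ge l})$ are analytic coordinates in which $X_{<l}$ depends only on $\sigma$ and $\zeta_{<l}$. In these coordinates $\partial X_{\ge l}/\partial\xi_{\ge l}=S_l$. Hence the equation
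$$X_l(\zeta_{<l},\xi_{\ge l})=X_l(\zeta_{<l},0)+\mu_l\sigma^{r_l}\zeta_l\tag{10}$$
defines an analytic function $\zeta_l$. It vanishes when $\xi_{\ge l}=0$, and its differential at the origin is $d\xi_l$. Replacing $\xi_l$ by $\zeta_l$ continues the induction.

In the final coordinates, $\partial_{\zeta_l}F=(0,\,S_l\,\partial_{\zeta_l}\Xi_{\ge l})$, which proves (7). Also, $\xi_{>l}=0$ implies $\zeta_{>l}=0$, and the converse follows by comparing dimensions. Integrating (7) along a segment gives, on a small fixed cube,
$$|F(\zeta)-F(\bar\zeta)|\asymp\sum_l\sigma^{r_l}|\zeta_l-\bar\zeta_l|.\tag{11}$$
If $\zeta$ and $\bar\zeta$ differ only in their first $l$ entries, the same estimate holds using only the first $l$ components of the left side.

It remains to prove (8) for $a\ne c$. By (6) and (9), the two branches have the same $e_l,r_l,\mu_l$ at all indices with $r_l<r_{ac}$. Write $\zeta^{[l]}=(\zeta_1,\dots,\zeta_l,0,\dots,0)$. We show by induction over these indices that
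$$F_a(\zeta^{[l]})-F_c(\zeta^{[l]})=O(\Delta_{ac}).$$

For $l=0$ this is (6). For the inductive step, (10) shows that the first $l$ components of the difference are $O(\Delta_{ac})$. Write $F_c(\zeta^{[l]})=X_c(\xi)$, where $\xi\in\operatorname{span}(e_1,\dots,e_l)$. Then $X_a(\xi)=F_a(\bar\zeta)$ with $\bar\zeta_{>l}=0$, and this point is within $C\Delta_{ac}$ of $X_c(\xi)$. So the first $l$ components of $F_a(\zeta^{[l]})-F_a(\bar\zeta)$ are $O(\Delta_{ac})$. By the observation following (11), so is the whole vector, and the induction is complete.

By (11), the entries of $\zeta$ with $r_l\ge r_{ac}$ contribute only $O(\Delta_{ac})$ to either map. ∎

Define the analytic function $H_a(\sigma,\zeta)=\tilde h(s,F_a(\sigma,\zeta))$. By (7),
$$\partial_{\zeta_l}H_a=\mu_l\sigma^{r_l}\chi_l,\qquad \chi_l=\langle\Xi,\phi_l\rangle=\zeta_l+O\big((\sigma+|\zeta|)|\zeta|\big).\tag{12}$$

**Lemma 4.** *If $\rho$ is small and $|\zeta|_\infty,|\bar\zeta|_\infty\le\rho$, then for all $a,c$,*
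$$|H_a(\zeta)-H_c(\bar\zeta)-(\ell_a-\ell_c)|\le C\rho\,\big(|F_a(\zeta)-F_c(\bar\zeta)|+\Delta_{ac}\big).$$

*Proof.* Let $\xi=\Xi_c(\bar\zeta)$ and write $X_a(\xi)=F_a(\zeta^*)$, so that $|\xi|+|\zeta^*|\le C\rho$. By Lemma 2,
$$H_a(\zeta^*)-H_c(\bar\zeta)=\langle\xi,\nabla(g_a-g_c)(\xi)\rangle-(g_a-g_c)(\xi)=\ell_a-\ell_c+O(\rho\Delta_{ac}).$$
By (11) and (12), $|H_a(\zeta)-H_a(\zeta^*)|\le C\rho|F_a(\zeta)-F_a(\zeta^*)|$. Finally, $|F_a(\zeta^*)-F_c(\bar\zeta)|\le C\Delta_{ac}$ by (6). ∎

### C. The Global Behavior

**Theorem 1.** *Let $B$ be regular. For every sufficiently small $\theta_0>0$ there is $\epsilon>0$ such that the following holds for each $U$ with $\limsup_{t\to\infty}|t^{-\alpha}U(t)-B|<\epsilon$.*

1. *Every solution of (1) follows a single branch: for some $a$ and all large $t$,*
$$Z(t)=t^{1+\alpha}X_a(t^{-1/\nu},\xi(t)),\qquad|\xi(t)|\le\theta_0 .$$
*If $t^{-\alpha}U(t)\to B$, then $\xi(t)\to0$.*
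2. *For almost every initial condition, the branch followed is stable.*
3. *For every large $t_0$, each stable branch is followed from a nonempty open set of states $Z(t_0)$.*

*Proof.* We choose positive constants $\kappa,\eta,\theta,\epsilon$ in this order, each sufficiently small in terms of the preceding ones, with $\theta$ also small in terms of $\theta_0$. We then consider only sufficiently large times.

The images under $F_a$ of the cubes $|\zeta|_\infty\le\eta$, $|\zeta|_\infty\le\eta/2$ and $|\zeta|_\infty\le\theta$ will be called the *box*, *half-box* and *core* of branch $a$. Boxes of distinct branches are disjoint. By Lemma 2, $|\xi|\ge\eta/4$ outside the half-boxes.

*Step 1: the local dynamics.* Substitute $x=F(\sigma,\zeta)$ in (5) and use $\sigma'=-\sigma/\nu$. This gives
$$\sum_l\mu_l\sigma^{r_l}\zeta_l'\phi_l=-\Xi+w+\frac\sigma\nu\,\partial_\sigma F .$$
Solving in the basis $\phi_l$,
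$$\mu_l\sigma^{r_l}\zeta_l'=-\zeta_l+R_l(\sigma,\zeta,w),\tag{13}$$
where $R$ is analytic and both $R$ and $D_\zeta R$ vanish at the origin. We may therefore assume that, in each box, $R$ is $\kappa$-Lipschitz in $\zeta$ for the maximum norm, and that
$$|R|_\infty\le2\kappa|\zeta|_\infty\quad\text{when }|\zeta|_\infty\ge\theta.\tag{14}$$

*Step 2: descent inside a box.* The disturbance can change $\tilde h$ by much more than the gap between two levels. We remove this variation by flattening $\tilde h$ on the cores. Let $\hat\zeta$ be obtained by clipping each entry of $\zeta$ to $[-\theta,\theta]$. On box $a$ define
$$V=H_a(\zeta)-\psi_a(\zeta),\qquad\psi_a(\zeta)=H_a(\hat\zeta)-\ell_a .$$
Then $V=\ell_a$ on the core.

Outside the core, put $\rho=|\zeta|_\infty>\theta$. Almost everywhere, $\hat\zeta_l'=\zeta_l'\mathbf 1_{|\zeta_l|\le\theta}$. Thus (12)–(14) give
$$V'=\sum_l(-\zeta_l+R_l)\big(\zeta_l\mathbf 1_{|\zeta_l|>\theta}+O(\kappa\rho)\big)+O(\sigma)\le-(1-C\kappa)\rho^2+C\sigma\le-\frac{\theta^2}2.\tag{15}$$

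*Step 3: descent between boxes.* Outside the half-boxes, Lemma 1 and (5) give
$$\tilde h'\le-\tfrac12|\xi|^2,\qquad|x'|\le2|\xi|.\tag{16}$$
Since $\tilde h$ is bounded, a solution cannot remain there forever.

Call $[\tau_0,\tau_1]$ a *flight* if the solution is on the boundary of a box $a$ at $\tau_0$ and next meets a half-box, that of $c$, at $\tau_1$. We allow $a=c$. Let $\zeta^0,\zeta^1$ be the coordinates of the endpoints, and let $A$ be the decrease of $\tilde h$ over the flight. By (16),
$$|x(\tau_1)-x(\tau_0)|\le CA/\eta,\qquad\tau_1-\tau_0\le32A/\eta^2 .$$

In particular, $|\sigma(\tau_1)-\sigma(\tau_0)|\le C\sigma(\tau_0)A/\eta^2$. The functions $F_a,H_a,\psi_a$ are Lipschitz in $\sigma$, so we may evaluate all of them at $\sigma(\tau_1)$ with an error $o(1)A$. We obtain
$$|F_a(\zeta^0)-F_c(\zeta^1)|\le CA/\eta,\qquad|H_a(\zeta^0)-H_c(\zeta^1)|\le2A .$$

Lemma 4 with $\rho=\eta$ now gives $\Delta_{ac}\le CA+C\eta\Delta_{ac}$, hence $\Delta_{ac}\le CA$. Clipping does not increase the right side of (11). Together with (8), this implies
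$$|F_a(\hat\zeta^0)-F_c(\hat\zeta^1)|\le C|F_a(\zeta^0)-F_c(\zeta^1)|+C\Delta_{ac}\le CA/\eta .$$
Lemma 4 with $\rho=\theta$ then gives $|\psi_a(\zeta^0)-\psi_c(\zeta^1)|\le C(\theta/\eta)A$. For small $\theta/\eta$ we conclude that
$$V(\tau_1)-V(\tau_0)\le-\frac A2\le-\frac{\theta^2}2(\tau_1-\tau_0).\tag{17}$$

*Step 4: absence of cycles.* Once it meets a half-box, a solution alternates between stays in a box and flights. Between two flights, $|\zeta|_\infty$ must pass from $\eta/2$ to $\eta$, so a bounded time interval contains finitely many flights. Since $V$ is bounded, (15) and (17) show that the solution meets a core at arbitrarily large times.

Consider an excursion that leaves core $a$ at $\tau_0$ and next meets a core, that of $c$, at $\tau_1$. By (15), (17) and $|\ell_a'|\le C\sigma$,
$$\ell_c(\tau_1)\le\ell_a(\tau_0)-\tfrac{\theta^2}2(\tau_1-\tau_0)<\ell_a(\tau_1).$$
Every excursion thus ends on a branch of strictly lower level. The cores are disjoint and the order of the levels is fixed, so there are finitely many excursions. The solution eventually stays in one core. If $w\to0$, the argument applies with arbitrarily small $\theta$. This proves 1).

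On a stable branch, (13) and (14) make the core forward invariant. This proves 3).

*Step 5: unstable branches.* Suppose some $\mu_l<0$, and take two solutions that remain in the corresponding core for $\tau\ge\tau_0$. Let $D_u$ and $D_s$ be the maximum norms of their difference in the coordinates with $\mu_l<0$ and $\mu_l>0$, respectively. An empty maximum is zero.

While $D_u>D_s$, equation (13) gives, almost everywhere,
$$D_u'\ge\frac{1-\kappa}{\max_l|\mu_l|}D_u,\qquad\text{and}\qquad D_s'\le0\ \text{ if }D_s>\kappa D_u .$$
So the inequality $D_u>D_s$ would persist and force $D_u\to\infty$, which is impossible.

Hence $D_u\le D_s$ at $\tau_0$. The states that remain in this core lie on a Lipschitz graph of positive codimension, and form a null set. Pulling back by the flow and taking the union over large integers $\tau_0$ proves 2). ∎

## IV. The Single Hidden-Layer Case ($N=2$, $k\ge n+m$)

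Theorem 1 reduces the study of the dynamics to that of local minimizers. For a wide network with one hidden layer, this gives an explicit bound that involves neither the cost nor the size of the bias.

**Proposition 1.** *Let $N=2$ and $k\ge n+m$. For almost every $B$ there is $\epsilon>0$ such that, if $\limsup|U-B|<\epsilon$, then for almost every initial condition*
$$\|\nabla f(W(t))\|_2<1/t\qquad\text{for all large }t.$$

*Proof.* At any point $Z$, choose unit vectors $p,q$ with $p^\top\nabla f(W)q=-\|\nabla f(W)\|_2$. The equation $W_2yq^\top+py^\top W_1=0$ imposes at most $n+m-1$ linear conditions on $y\in\mathbb R^k$, so it has a unit solution.

In the direction $D=(yq^\top,py^\top)$, the product satisfies $\mathbf W(Z+\lambda D)=W+\lambda^2pq^\top$. Therefore
$$\nabla^2\mathcal L[D,D]=-\|\nabla f(W)\|_2\,|D|^2 .$$
On a stable branch, $\nabla^2\mathcal L\succ-I/t$ by (3). The claim follows from Theorem 1. ∎

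## V. The General Case

For deeper networks, a nonzero $\nabla f$ need not produce negative curvature. We use instead the way a stable branch depends on the bias.

Return to the variable $b$, and let $v(b)=X(0,b)$ be the limit of a branch. Its layers are $v_i$, and their products are $v_{j:i}$. Call $b$ *typical* if $Dv$ and all the $v_{j:i}$ have locally constant rank at $b$. By analyticity, the typical points form an open set of full measure near $B$.

The derivative of a matrix function of constant rank maps its kernel into its range. Consequently, if $b$ is typical and $D\in\operatorname{range}Dv(b)$ is supported in layer $i$, then
$$D\,v_{i-1:1}(\ker v_{i:1})\subseteq\operatorname{range}v_{i:1}.\tag{18}$$

**Lemma 5.** *On a stable branch, at every typical $b$,*
$$\operatorname{rank}v_{N-1:1}\ge\min(m,k-n),\qquad\operatorname{rank}v_{N:2}\ge\min(n,k-m).$$

*Proof.* Suppose that $D^j\to D$ along a sequence $\sigma_j\to0$, and that $\mathcal L$ is constant on the line with direction $D^j$ through the corresponding point of the branch. By (3), $\langle D^j,K^{-1}D^j\rangle=(1+\alpha)|D^j|^2$. For $\omega\in\ker K(0,b)$, positivity of $K=K(\sigma_j,b)$ gives
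$$\langle\omega,D^j\rangle^2\le\langle\omega,K\omega\rangle\,\langle D^j,K^{-1}D^j\rangle\to0 .$$
Since $Dv=K(0,b)$ is symmetric, $D\in\operatorname{range}Dv$.

Assume $k>n$ and $\operatorname{rank}v_{i:1}<\operatorname{rank}v_{i-1:1}$ for some $1\le i\le N-1$. Choose a nonzero $u\in v_{i-1:1}(\ker v_{i:1})$. Along the branch, $\ker W_{N:i+1}$ contains a subspace of dimension $k-n$. Let $\mathcal G$ be a subsequential limit of these subspaces.

Adding $yu^\top$ to $W_i$, with $y\in\ker W_{N:i+1}$, leaves the product unchanged. So $yu^\top\in\operatorname{range}Dv$ for every $y\in\mathcal G$, and (18) gives $\mathcal G\subseteq\operatorname{range}v_{i:1}$.

Thus the rank, which starts at $m$, can never drop to a value below $k-n$. The second inequality follows by transposition. ∎

### A. Wide Networks

**Theorem 2.** *Let $N\ge2$ and $k\ge n+m$. Let $f\ge0$ be $C^2$ and semialgebraic, and let $\alpha\ge0$ be rational. For almost every $B$ there is $\epsilon>0$ such that, for each $U$ with $\limsup|t^{-\alpha}U-B|<\epsilon$ and almost every initial condition,*
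$$|\nabla f(W(t))|=O\big(t^{-(N-1)-\alpha(N-2)}\big).$$
*In particular, $\gamma\equiv0$ for the factorization cost.*

*Proof.* Almost every $B$ is regular and is typical for all of its branches. By Lemma 5, $v_{N-1:1}(B)$ has full column rank on each stable branch. Apply Theorem 1 with $\theta_0$ small. For almost every solution and all large $t$,
$$\varsigma_m(W_{N-1:1})\asymp t^{(1+\alpha)(N-1)} .$$
By (3), $\nabla f(W)W_{N-1:1}^\top=\nabla_{W_N}\mathcal L=O(t^\alpha)$. The estimate follows. ∎

For $\alpha>0$, any bounded signal is negligible compared with $t^\alpha B$. This gives an open-loop modification of training that needs no information about the disturbance.

**Corollary 1.** *In Theorem 2, let $\alpha>0$. For almost every $B$, every bounded measurable $U_0$ and almost every initial condition, the solution of*
$$\dot Z=-\nabla\mathcal L(Z)+t^\alpha B+U_0(t)$$
*satisfies $|\nabla f(W(t))|=O(t^{1-N})$.*

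### B. The Critical Width

From now on $\alpha=0$ and $f$ is the factorization cost. On a branch, $Z=tx$, and (3) reads
$$G_i:=W_{N:i+1}^\top E\,W_{i-1:1}^\top=x_i-b_i .\tag{19}$$

**Lemma 6.** *At any width, $E$ extends analytically to $\sigma=0$ on every branch. Moreover, $\mathbf W(v)=0$ and $|v-b|\le|b|$.*

*Proof.* The $G_i$ are bounded, and $G_N\cdots G_1=E(W^\top E)^{N-1}$. Substitute $W=\bar Y-E$. The term of highest degree has spectral norm $\|E\|_2^{2N-1}$, so $E$ is bounded. It has at most a pole at $\sigma=0$, and is therefore analytic.

Boundedness of $W$ gives $\mathbf W(v)=0$. Finally, $\langle x-b,x\rangle=N\langle E,W\rangle/t\to0$, so $|b|^2=|v|^2+|v-b|^2$. ∎

Write $E_\infty(b)$ for the value of $E$ at $\sigma=0$. For a constant bias the system is autonomous, so the states in part 3) of Theorem 1 can be used as initial conditions. It follows that
$$\gamma(\delta)=\operatorname*{ess\,sup}_{|B|\le\delta}\ \max_{\text{stable branches}}|E_\infty(B)|.\tag{20}$$

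**Theorem 3.** *Let $k=n+m-1$.*

1. *For almost every $B$, each disturbance $U(t)\to B$ and almost every initial condition, $\lim|E(t)|\le|B|^{N/(2N-1)}$.*
2. *If $\bar Y\neq0$, then $\gamma\not\equiv0$. If also $n+m\ge3$, then $\gamma(\delta)\asymp\delta^{N/(2N-1)}$ as $\delta\to0$.*

*Proof of 1).* Fix a stable branch. By continuity, it suffices to prove $|E_\infty(b)|^{2N-1}\le|b|^N$ on a dense subset of the typical $b$ with $E_\infty(b)\ne0$.

*Step 1: one direction remains in each layer.* By (19), $E_\infty v_{N-1:1}^\top=0$ and $v_{N:2}^\top E_\infty=0$. Lemma 5 then shows that $\ker v_{N-1:1}$ and $\ker v_{N:2}^\top$ are lines. They are spanned by unit vectors $q$ and $p$ such that $E_\infty=\beta pq^\top$ with $\beta>0$.

For $0\le i\le N$, define
$$\mathcal C_i=v_{i:1}(q^\perp),\qquad\mathcal K_i=\{y:v_{N:i+1}y\in\mathbb Rp\}.$$
Since $\mathbf W(v)=0$, we have $\mathcal C_i\subset\mathcal K_i$. For $0<i<N$, the map $v_{i:1}$ is injective on $q^\perp$, and the range of $v_{N:i+1}$ contains $p^\perp$. The two dimensions are thus $m-1$ and $k-n+1=m$. The codimension is also one for $i=0$ and $i=N$.

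Let $y_i$ be a unit vector of $\mathcal K_i$ orthogonal to $\mathcal C_i$, with $y_0=q$ and $y_N=p$. Let $D_i$ be the direction $y_iy_{i-1}^\top$ in layer $i$.

*Step 2: genericity.* Let $i$ be the first index with $v_{i:1}q=0$. Then $\operatorname{range}v_{i:1}=\mathcal C_i$. Also, $v_{i-1:1}$ is injective, so $v_{i-1:1}q\in\mathcal K_{i-1}\setminus\mathcal C_{i-1}$. Thus $D_i$ violates (18), and is not orthogonal to $\ker Dv$.

The level set of $v$ through $b$ is a manifold with tangent space $\ker Dv$. On it, $v$ and $D_i$ are constant, so $\langle v-b,D_i\rangle$ has nonzero derivative. After an arbitrarily small change of $b$, we may therefore assume
$$\langle v-b,D_i\rangle\ne0.\tag{21}$$

*Step 3: reduction to a scalar network.* Let $Z$ be the point of the branch at time $t$. The restriction of $W_{N-1:1}$ to $q^\perp$ has a left inverse of size $O(t^{1-N})$. A change of that size in $W_N$ therefore makes the product vanish on $q^\perp$, and keeps it bounded. Likewise, adding to $W_1$ a matrix $uq^\top$ with $|u|=O(t^{1-N})$ then puts the range of the product in $\mathbb Rp$.

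Call the resulting point $\tilde Z$. Its product is a multiple of $pq^\top$, and $\tilde Z/t\to v$. The construction of Step 1 applies to it and gives orthonormal directions $\tilde D_l\to D_l$. Put $z_l=\langle\tilde Z,\tilde D_l\rangle$.

For the subspaces built from $\tilde Z$, the matrix $\tilde W_l+\lambda_l\tilde D_l$ maps $\mathcal C_{l-1}$ into $\mathcal C_l$ and $\mathcal K_{l-1}$ into $\mathcal K_l$. It acts on the quotients by $z_l+\lambda_l$. Hence
$$\mathbf W\Big(\tilde Z+\sum_l\lambda_l\tilde D_l\Big)=\prod_l(z_l+\lambda_l)\;pq^\top.\tag{22}$$
Since $|Z|=O(t)$ and $|Z-\tilde Z|=O(t^{1-N})$, the first and second derivatives of $\mathbf W$ at $Z$ and $\tilde Z$ differ by $O(1/t)$.

*Step 4: the optimality conditions.* Let $\pi=\prod_lz_l$, and denote its first and second partial derivatives by $J_l$ and $J_{lj}$. Put $\beta_t=p^\top Eq$, so that $\beta_t\to\beta$. By (19) and (22),
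$$J_l\to\langle v-b,D_l\rangle/\beta .$$
Thus $\lim\sum_lJ_l^2\le|b|^2/\beta^2$ by Lemma 6, and $J_i$ has a nonzero limit by (21). Furthermore,
$$\nabla^2\mathcal L[\tilde D_l,\tilde D_j]=J_lJ_j-\beta_tJ_{lj}+o(1),\qquad J_{ll}=0 .$$
Since $\nabla^2\mathcal L\succ-I/t$, the $2\times2$ principal minors give
$$\beta_t|J_{ij}|\le2|J_iJ_j|+o(1).\tag{23}$$

The product $J_i=\prod_{j\ne i}z_j$ is bounded, so some $z_j$ with $j\neq i$ is bounded along a sequence $t\to\infty$. Multiplying (23) by $|z_j/J_i|$ gives $|\pi|\ge\beta/2-o(1)$ along that sequence. Since $|\pi|^{N-1}=\prod_l|J_l|$, the arithmetic–geometric mean inequality yields
$$(\beta/2)^{N-1}\le\Big(\frac{|b|}{\beta\sqrt N}\Big)^N .$$
As $2^{N-1}\le N^{N/2}$ for all integers $N\ge2$, we obtain $\beta^{2N-1}\le|b|^N$.

*Proof of 2).* Choose $\rho>0$ and unit vectors $p,q$ with $p^\top\bar Yq=2\rho^N$. This is possible for some $\rho$. If $n+m\ge3$, one of the two unit spheres is connected, so it is possible for every small $\rho$. We construct an open set of biases of size $O(\rho^{2N-1})$ with error close to $\rho^N$.

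We use the standard decomposition of a chain of linear maps into intervals, applied to linear networks in [17]. Number the spaces $0,\dots,N$. A *strand* on an interval of indices consists of one basis vector in each of those spaces. Partition orthonormal bases of the spaces into:

- $m-1$ strands $S$ on $[0,N-1]$;
- $n-1$ strands $T$ on $[1,N]$;
- one singleton $y_i$ in each space, with $y_0=q$ and $y_N=p$.

Let $v$ map each vector of a strand to $\lambda$ times the next, and the last one to zero, where $\lambda>0$ is chosen below. Let $D_i=y_iy_{i-1}^\top$. Changes of basis $g=(g_0,\dots,g_N)$ act by $(g\cdot Z)_i=g_iW_ig_{i-1}^{-1}$.

The tangent space to the orbit of $v$ splits over ordered pairs of strands. For strands on $[i_0,i_1]$ and $[j_0,j_1]$, the entry from the first to the second in layer $i$ has the form $\lambda(u_i-u_{i-1})$. Here $u$ is arbitrary on the intersection of the two intervals and zero elsewhere. These entries are unconstrained unless $i_0<j_0\le i_1+1\le j_1$. In that case the only constraint is that they sum to zero.

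The constrained pairs are $(S,T)$, $(S,y_N)$, $(y_0,T)$ and $(y_{i-1},y_i)$. In particular, the $D_i$ are normal to the orbit. A complement of the tangent space is spanned by the $D_i$, the entries of layer $N$ leaving the strands $S$, and the entries of layer $1$ from $y_0$ to the strands $T$.

Parameterize the last two kinds of entries linearly as $\iota(\omega)$, where $\omega\in\mathbb R^{n\times m}$ is orthogonal to $pq^\top$ and $\mathbf W(v+\iota(\omega))=\omega$. Restrict $g$ to a submanifold through the identity that parameterizes the orbit near $v$. By the inverse function theorem, for large $t$ and bounded $(\omega,z)$, the formula
$$Z=g\cdot\Big(tv+t^{1-N}\iota(\omega)+\sum_iz_iD_i\Big)$$
defines local coordinates. In them, the function (4) equals $t\varphi+\Phi+t^{-1}\mathcal R$, where $\mathcal R$ is smooth in $(1/t,g,\omega,z,b)$ and
$$\varphi=\tfrac12|g\cdot v-b|^2-\tfrac12|b|^2,$$
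$$\Phi=\tfrac12\Big|\bar Y-g_N\Big(\omega+\prod_iz_i\,pq^\top\Big)g_0^{-1}\Big|^2+\Big\langle g\cdot v-b,\ g\cdot\sum_iz_iD_i\Big\rangle .$$

Take $\lambda=M\rho^{2N-1}$ and $B_0=v-\rho^{2N-1}\sum_iD_i$, and set $b=B_0$. The vector $B_0-v$ is normal to the orbit. So if $M$ is large, depending only on $n,m,N$, then $\varphi$ has a nondegenerate minimum at $g=I$. At $g=I$,
$$\Phi=\tfrac12|\omega-\omega_0|^2+\tfrac12\Big(2\rho^N-\prod_iz_i\Big)^2+\rho^{2N-1}\sum_iz_i,\qquad\omega_0=\bar Y-2\rho^Npq^\top .$$
This function has a critical point at $\omega=\omega_0$, $z_i=\rho$, with Hessian $I\oplus\rho^{2N-2}I$. The error there is $\rho^Npq^\top$.

Divide the $g$-equations for a critical point of (4) by $t$. At $1/t=0$ the Jacobian of the resulting system is block triangular and invertible. The implicit function theorem gives a critical point for all $b$ near $B_0$ and all large $t$. It is a local minimizer, because its Hessian has diagonal blocks $t\nabla_g^2\varphi+O(1)$ and $\nabla^2_{\omega,z}\Phi+o(1)$, and bounded off-diagonal blocks.

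Every regular bias near $B_0$ therefore has a stable branch with $|E_\infty|\ge\rho^N/2$. Since $|B_0|\asymp\rho^{2N-1}$, the claim follows from (20) and part 1). ∎

### C. Narrow Networks

**Theorem 4.** *Let $1\le k\le n+m-2$. For every $\eta>0$ there is a nonempty open cone of biases such that, for almost every constant $B$ in it, a nonempty open set of initial conditions satisfies*
$$\lim_{t\to\infty}\|E(t)\|_2\ge\|\bar Y\|_2-\eta .$$
*In particular, $\gamma(\delta)\ge\|\bar Y\|_2$ for every $\delta>0$.*

*Proof.* Write $k=i+j$ with $0\le i\le n-1$ and $0\le j\le m-1$. Let $p,q$ be a leading pair of singular vectors of $\bar Y$. Choose a point $v^0$ whose middle layers are identities and which satisfies
$$\operatorname{rank}v^0_N=i,\quad\operatorname{rank}v^0_1=j,\quad v^0_Nv^0_1=0,\quad p^\top v^0_N=0,\quad v^0_1q=0 .$$
For a small $\kappa>0$, consider the open cone of all $B$ such that $|B-\lambda v^0|<\lambda\kappa$ for some $\lambda>0$.

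Let $B$ be a regular point of this cone. The global minimizers of $\mathcal L(tx)/t+\frac12|x-B|^2$ lie on stable branches, and one branch contains a global minimizer along a sequence $t\to\infty$. Comparison with $x=\lambda v^0$ shows that its limit $v$ satisfies $|v-B|\le\lambda\kappa$. Hence $|v/\lambda-v^0|\le2\kappa$.

On this branch put $P=W_{N:2}$ and $Q=W_1^\top$. For small $\kappa$, the first $i$ singular values of $P$ and the first $j$ of $Q$ tend to infinity. Two subspaces of $\mathbb R^k$ whose dimensions sum to $k+1$ intersect nontrivially, so
$$\varsigma_l(P)\,\varsigma_{k+1-l}(Q)\le\|PQ^\top\|_2,\qquad1\le l\le k .$$
The right side is bounded by Lemma 6. Therefore $\varsigma_{i+1}(P)\to0$ and $\varsigma_{j+1}(Q)\to0$.

Let $\Pi_P$ and $\Pi_Q$ be the orthogonal projections onto the complements of the first $i$ left singular vectors of $P$ and the first $j$ of $Q$. Then $\Pi_PW\Pi_Q\to0$, and so
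$$\|E_\infty\|_2\ge\lim\|\Pi_P\bar Y\Pi_Q\|_2 .$$
As $\kappa\to0$, the limiting projections approach those of $v^0$, uniformly in $\lambda$. The latter fix $p$ and $q$. So the right side exceeds $\|\bar Y\|_2-\eta$ for small $\kappa$. Parts 1) and 3) of Theorem 1 complete the proof. ∎

*Remark 1.* This failure is not a lack of expressive power. When $n,m\ge2$, the narrow range contains the width $k=\max(n,m)$ allowed in [4], at which every target can be represented. For $n=m$, the gain is discontinuous at zero up to width $2n-2$, and vanishes identically from width $2n$ on.

## VI. Conclusions and Future Works

We classified the response of linear networks to a generic persistent gradient error. The width needed for exact rejection is $n+m$ at every depth. One neuron fewer per layer gives a Hölder gain, and two fewer give a gain that does not vanish with the disturbance. Above the threshold, rejection is a property of the architecture, since it holds for every cost in the class considered. Its price is that the weights grow linearly in time under a constant bias.

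These results are asymptotic and do not provide a uniform transient estimate. The margin $\epsilon$ depends on the bias, and the exceptional null set of initial conditions depends on the disturbance. The open sets in Theorems 3 and 4 also depend on the bias, and we have not estimated their probability under standard initializations. Exceptional biases, which may include $B=0$, are not covered.

Theorem 1 applies to every nonnegative $C^2$ semialgebraic loss. It reduces the same question for tensor factorizations, or for networks with $C^2$ piecewise polynomial activations, to the study of the local minimizers of (4). Finding the corresponding thresholds is a natural next step, as is a discrete-time version with step sizes adapted to the growth of the weights.
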